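\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Etr}{E_{\mathrm{Trunc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Wiener chaos expansions of SDEs as tensor trains:\\ rank asymptotics and the role of time ordering}
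\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study low-rank compression of the Wiener chaos expansion of a stochastic differential equation (SDE) in fixed dimension $d$. For smooth periodic coefficients, we construct an expansion in the Brownian increments with $L^2$ error $\eps$ whose coefficients form a tensor train with one repeated core and $\eps^{-o(1)}$ parameters. For analytic periodic coefficients, elliptic noise and bracket conditions on the two-point and tangent motions, the smallest rank of a time-ordered train on a fine grid is
\[
\exp\Big(\big(2d\Lambda\sqrt T+o(1)\big)\sqrt{\log(1/\eps)}\Big).
\]
Here $T$ is the final time and $\Lambda$ is the largest stretching rate of the noise vector fields.

The arrangements customary in uncertainty quantification can be exponentially worse. For an explicit scalar equation with analytic periodic coefficients, ranks of at least $\exp(\exp(c\sqrt{\log(1/\eps)}))$ are required by the canonical format in every orthonormal basis, by every tree tensor network in Karhunen--Lo\`eve coordinates, and by the tensor train in Haar coordinates ordered by level. For an Asian call payoff these formats require rank $\exp(\eps^{-c})$, while polynomial rank suffices in time order.
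\end{abstract}

\section{Introduction}

A polynomial chaos expansion (PCE) writes the solution of an SDE as a polynomial in independent Gaussian variables. Such a surrogate can be evaluated along any noise path, and its coefficients give means, covariances and conditional expectations without sampling. The obstacle is its size: there are $\binom{m+p}{p}$ Hermite polynomials of degree at most $p$ in $m$ variables, and both $m$ and $p$ grow as the tolerance decreases.

Eigel and Miranda \cite{EM} proposed an operator network, the SDEONet, to learn a sparse truncation of this expansion. They mention tensor trains (TT) as an alternative means of compression. Their analysis does not give a size that is polynomial in the accuracy. We show that tensor trains do achieve this, determine the rank they need, and prove that the result depends on how the Gaussian variables are chosen and arranged.

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ and consider
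\begin{equation}\label{eq:sde}
\dd X_t=\mu(X_t)\dd t+\sum_{i=1}^n\sigma_i(X_t)\circ\dd W^i_t,\qquad X_0=x_0\in\R^d .
\end{equation}
Write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For $m\in\mathbb N$ put $\Delta=T/m$, $t_k=k\Delta$ and $G_k=\Delta^{-1/2}(W_{t_k}-W_{t_{k-1}})$. A \emph{time-ordered train} is a product $A_1(G_1)\cdots A_m(G_m)$ of matrix-valued functions, and its rank is the largest inner dimension. Let $r(\eps)$ be the smallest rank of a time-ordered train $Y$ with $m\ge1/\eps$ and $\|X_T-Y\|\le\eps$.

The paper makes three contributions.
\begin{itemize}
\item An explicit PCE of \eqref{eq:sde} in TT format, with subpolynomially many parameters when the coefficients are smooth and periodic.
\item The asymptotics of $\log r(\eps)$, including the constant, for non-degenerate equations with analytic periodic coefficients.
\item Superpolynomial lower bounds for the canonical format, for Karhunen--Lo\`eve coordinates and for coarse-to-fine orderings, in two explicit examples.
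\end{itemize}

The constant has a dynamical meaning. For a control $h\in L^1(0,1;\R^n)$, let $\Phi^h$ be the time-one map of $\dot x=\sum_ih_i(t)\sigma_i(x)$, and call $\int_0^1|h|$ the length of $h$. The \emph{stretching rate} is
\begin{equation}\label{eq:Lambda}
\Lambda=\lim_{L\to\infty}\frac{a(L)}L=\inf_{L>0}\frac{a(L)}L,\qquad
a(L)=\sup\Big\{\log\|D\Phi^h\|_\infty:\int_0^1|h|\le L\Big\}.
\end{equation}
The limit exists because $a$ is nondecreasing and subadditive. It does not depend on the drift.

\begin{theorem}[Ranks in time order]\label{thm:main}
Let $\mu,\sigma_1,\dots,\sigma_n$ be smooth and $2\pi$-periodic in each variable. The following statements hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] There are $m=\eps^{-2-o(1)}$, $r=\eps^{-o(1)}$ and explicit matrices $\ell\in\R^{1\times r}$, $A^{(0)},\dots,A^{(n)}\in\R^{r\times r}$ and $O\in\R^{r\times d}$ such that
\begin{equation}\label{eq:train}
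Y_k=\ell\,A(G_1)\cdots A(G_k)\,O,\qquad A(g)=A^{(0)}+\sum_{i=1}^ng_iA^{(i)},
\end{equation}
satisfies $\max_{k\le m}\|X_{t_k}-Y_k\|\le\eps$.
\item[(ii)] If the coefficients are real analytic, one can take
$\log r\le(2d\Lambda\sqrt T+o(1))\sqrt{\log(1/\eps)}$ in \textup{(i)}.
\item[(iii)] If they are real analytic and satisfy the ellipticity and bracket conditions of Assumption~\ref{ass:N}, then $\Lambda>0$ and
\[
\lim_{\eps\to0}\frac{\log r(\eps)}{\sqrt{\log(1/\eps)}}=2d\Lambda\sqrt T .
\]
\end{enumerate}
\end{theorem}

A whole trajectory of \eqref{eq:train} costs $\eps^{-2-o(1)}$ operations. This is the exponent of the Euler--Maruyama scheme, which cannot be lowered in general by methods that use these increments \cite{CC}. The piecewise constant interpolant has error $O(\eps)$ in $L^2([0,T]\times\Omega)$, the norm used in \cite{EM}. For Lipschitz coefficients without periodicity, polynomial size still suffices (Proposition~\ref{prop:lip}).

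The constant in (iii) can be guessed as follows. The noise imitates a control of length $L$ with probability about $e^{-L^2/(2T)}$, and this exceeds $\eps^2$ up to $L=2\sqrt{T\log(1/\eps)}$. The flow then has structure on the scale $e^{-\Lambda L}$. Resolving that scale in $d$ dimensions takes $e^{d\Lambda L}$ functions.

For the second theorem let $n=1$ and $T=1$. Given an orthonormal basis $(e_j)_{j\ge1}$ of $L^2(0,1)$, put $\xi_j=\int_0^1e_j\dd W$ and $E_j(t)=\int_0^te_j$. Consider
\begin{equation}\label{eq:example}
\dd X_t=(1+\cos X_t)\dd t+\sin X_t\circ\dd W_t,\quad X_0=-\frac\pi2,
\qquad\text{and}\qquad
F=\Big(\int_0^1e^{-W_t}\dd t-1\Big)^+ .
\end{equation}

\begin{theorem}[Ranks in other arrangements]\label{thm:other}
Let $Y\in L^2(\Omega)$ be a function of finitely many $\xi_j$ with rank $r$ in one of the following formats:
\begin{enumerate}
\item[(a)] the canonical format, in an arbitrary orthonormal basis, which may depend on $\eps$;
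\item[(b)] a tree tensor network on an arbitrary binary dimension tree, or a train in an arbitrary order, in the Karhunen--Lo\`eve basis $e_j(t)=\sqrt2\cos((j-\frac12)\pi t)$;
\item[(c)] a train in the order $\xi_1,\xi_2,\dots$, in a basis with $\sum_{j>k}\|E_j\|_{L^2}^2\le C_0k^{-\beta}$ for some $\beta>0$ and all $k\ge1$.
\end{enumerate}
There are $c,\eps_0>0$ such that, for $X$ and $F$ in \eqref{eq:example} and $\eps<\eps_0$,
\begin{align*}
\|X_1-Y\|\le\eps\quad&\Longrightarrow\quad r\ge\exp\big(\exp(c\sqrt{\log(1/\eps)})\big),\\
\|F-Y\|\le\eps\quad&\Longrightarrow\quad r\ge\exp(\eps^{-c}).
\end{align*}
The constants are absolute in \textup{(a)} and \textup{(b)}, and depend on $C_0$ and $\beta$ in \textup{(c)}.
\end{theorem}

In time order, rank $\exp((2+o(1))\sqrt{\log(1/\eps)})$ suffices for $X_1$, since $\Lambda=1$, and rank $O(\eps^{-4})$ suffices for $F$. Case (c) includes the Haar basis ordered by level. The factors in Theorem~\ref{thm:other} are arbitrary square integrable functions, with no bound on their size or polynomial degree.

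Tensor trains have been used to compute with chaos expansions of random PDEs \cite{DKLM} and in option pricing \cite{BEST}. Upper bounds on ranks are known for Sobolev and compositional functions \cite{BNS} and for linear systems with nearest neighbour structure \cite{GMSU}. Bachmayr, Cohen and Dahmen \cite{BCD} compared sparse and low-rank approximation for parametric elliptic equations. Exponential gaps between TT and canonical ranks are known for generic tensors in fixed coordinates \cite{KNO}; Theorem~\ref{thm:other} concerns approximation of a given solution and allows, in (a), every orthogonal change of coordinates. Algebraic rates for sparse approximation with Brownian input were obtained for lognormal diffusion \cite{BCDM} and, through uniform holomorphy, for the stochastic Landau--Lifshitz--Gilbert equation \cite{ADFST}. Recursive chaos methods such as \cite{BMZZ} limit the size by re-expanding in the current state. We know of no earlier sharp rank asymptotics for the solution of a nonlinear SDE as a function of its noise.

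Several ideas come from elsewhere. The product structure of \eqref{eq:train} is that of the Veretennikov--Krylov formula \cite{VK}, of bilinear approximation in control theory \cite{Su} and of spectral methods in filtering \cite{LMR}. Our use of Gaussian isoperimetry follows Cass, Litterer and Lyons \cite{CLL}. Bracket conditions for two-point and tangent motions appear in \cite{BS,DKK}. Bounding a rank by testing against an oscillatory kernel is the discrepancy method of communication complexity \cite{CG}.

Section~\ref{sec:sde} fixes the setting, and Section~\ref{sec:tn} defines the formats and constructs \eqref{eq:train}. Section~\ref{sec:analysis} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. The longer proofs are in Appendix~\ref{app}.

\section{SDEs and Wiener chaos}\label{sec:sde}

\subsection{Definitions and notation}

Periodic functions are identified with functions on $\T^d=(\R/2\pi\mathbb Z)^d$. We write $\|\cdot\|_0$ for the norm of $L^2(\T^d)$, and $s_1\ge s_2\ge\dots$ for singular values. Positive constants $c,C$ may change from line to line.

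For smooth periodic coefficients, \eqref{eq:sde} generates a flow of diffeomorphisms $\Phi_{s,t}$ with independent stationary increments. The displacement $v_{s,t}=\Phi_{s,t}-\id$ is periodic. All moments of all $C^j$ norms of $v_{s,t}$ and of $\Phi_{s,t}^{-1}-\id$ are bounded uniformly in $0\le s\le t\le T$ \cite[Chapter 4]{Ku}. We put
\[
L_i=\sigma_i\cdot\nabla,\qquad \mathcal L=\mu\cdot\nabla+\tfrac12\sum_iL_i^2 .
\]

The next assumption is used only for Theorem~\ref{thm:main}(iii).

\begin{assumption}[Non-degeneracy]\label{ass:N}
The vectors $\sigma_1(x),\dots,\sigma_n(x)$ span $\R^d$ for every $x$. Moreover, the Lie algebra $\mathfrak g$ generated by the $\sigma_i$ satisfies
\[
\{(V(x),V(y)):V\in\mathfrak g\}=\R^{2d},\qquad
\{(V(x),DV(x)z):V\in\mathfrak g\}=\R^{2d}
\]
for all $x\ne y$ in $\T^d$ and all $z\in\R^d\setminus\{0\}$.
\end{assumption}

By ellipticity, the transition density on $\T^d$ is then bounded above and below by positive constants for times in a compact subset of $(0,\infty)$.

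\begin{example}
Take the noise fields $\cos(x_j)\partial_i$ and $\sin(x_j)\partial_i$, $1\le i,j\le d$. Their brackets include the constant fields, and Assumption~\ref{ass:N} follows. The Jacobian of $\sum_ih_i\sigma_i$ has norm at most $|h|$, and $\sin(x_1)\partial_1$ stretches at rate one at the origin. Hence $\Lambda=1$, and $\log r(\eps)\sim2d\sqrt{T\log(1/\eps)}$ for every analytic periodic drift.
\end{example}

\subsection{The chaos tensor}

Every square integrable function of independent standard Gaussian variables $\xi_1,\xi_2,\dots$ has an expansion $\sum_\alpha x_\alpha\prod_jH_{\alpha_j}(\xi_j)$ in normalised Hermite polynomials \cite{Nu}. The passage from the function to the tensor $(x_\alpha)$ is a tensor product of isometries. The two therefore have the same ranks and the same approximation errors, and we work with functions.

\section{Tensor networks}\label{sec:tn}

\subsection{Formats}

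\begin{definition}[Rank across a splitting]
Let $P$ be an orthogonal projection of $L^2(0,T;\R^n)$ and $P^\perp=I-P$. For $Y\in L^2(\Omega)$, $\rank_PY$ is the least $r$ such that $Y=\sum_{a=1}^rU_aU_a'$, where the $U_a$ are square integrable functions of the Wiener integrals $\int Ph\dd W$, and the $U_a'$ of the integrals $\int P^\perp h\dd W$. If $Y$ is vector-valued, so are the $U_a'$.
\end{definition}

For a basis $(e_j)$ and an index set $S$, let $P_S$ be the projection onto the span of $\{e_j:j\in S\}$. Each format bounds some of these ranks.
\begin{itemize}
\item $Y$ has \emph{canonical rank} at most $r$ if it is a sum of $r$ products of univariate functions. Then $\rank_{P_S}Y\le r$ for every $S$.
\item A \emph{train} of rank $r$ has $\rank_{P_S}Y\le r$ for every initial segment $S$ of its ordering.
\item A binary dimension tree splits the set of variables recursively into two parts, down to singletons. A \emph{tree tensor network} of rank $r$ has $\rank_{P_S}Y\le r$ for every node $S$.
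\end{itemize}
Variables on which $Y$ does not depend can be appended to a train or a tree without increasing its rank.

\subsection{A train with one repeated core}\label{sec:construction}

Let $\mathcal T_N$ be the space of real trigonometric polynomials of degree at most $N\ge1$ in each variable. Let $\mathcal V_N$ be the direct sum of $\mathcal T_N$ and the linear functions, so that $r=\dim\mathcal V_N=(2N+1)^d+d$. Let $Q_N$ act as the identity on linear functions and as the Fourier projection onto $\mathcal T_N$ on periodic functions.

\begin{definition}[Chaos train]\label{def:train}
Define operators on $\mathcal V_N$ by
\[
A^{(0)}=I+\Delta\,Q_N\mathcal L,\qquad A^{(i)}=\sqrt\Delta\,Q_NL_i\quad(1\le i\le n).
\]
Let $\ell$ be evaluation at $x_0$, let the columns of $O$ be the coordinate functions, and define $Y_k$ by \eqref{eq:train}.
\end{definition}

The matrices are read off from the Fourier coefficients of the coefficients of $\mathcal L$ and $L_i$. With $G_j^0=1$, the chaos expansion of $Y_k$ is
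\[
Y_k=\sum_{i_1,\dots,i_k=0}^n\big(\ell A^{(i_1)}\cdots A^{(i_k)}O\big)\,G_1^{i_1}\cdots G_k^{i_k}.
\]
Thus $n+1$ matrices generate all $(n+1)^k$ coefficients. The mean is $\ell(A^{(0)})^kO$, and second moments are obtained from powers of $\sum_{i=0}^nA^{(i)}\otimes A^{(i)}$.

\begin{remark}[Haar coordinates on the dyadic tree]
Let $n=1$ and let $m$ be a power of two. The $G_k$ are then an orthogonal transform of the first $m$ Haar coordinates, which form the encoder of \cite{EM}. For a dyadic interval $I$, let $S_I$ index the Haar wavelets supported in $I$. The product of the cores belonging to $I$ is a matrix polynomial of degree at most $m$ in the increment of $W$ over $I$, with coefficients depending only on the variables in $S_I$. That increment and the other cores do not involve these variables. Hence $\rank_{P_{S_I}}Y_m\le(m+1)r^2$. In the same way, the rank is at most $(m+1)^2r^2$ for the union of two sibling sets and for singletons. Haar coordinates therefore give polynomial ranks on the dyadic tree, in contrast to Theorem~\ref{thm:other}(c).
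\end{remark}

\section{Convergence analysis}\label{sec:analysis}

The error of the chaos train is controlled by the step size and by the truncation error
\[
\Etr(N)^2=\sup_{0\le s\le t\le T}\E\|(I-Q_N)v_{s,t}\|_{H^{d+2}}^2 .
\]

\subsection{Auxiliary results}

We use three facts from \cite[Chapters 9, 11, 13, 17 and Appendix D]{FV}. Fix $p\in(2,3)$.
\begin{enumerate}
\item[(R1)] The Stratonovich flow is almost surely the flow of the rough differential equation driven by the $1/p$-H\"older rough path lift $\mathbf W$. For almost every $\omega$ and all Cameron--Martin paths $k$, $\mathbf W(\omega+k)$ is the translate of $\mathbf W(\omega)$ by $k$.
\item[(R2)] Translation by paths of bounded variation is uniformly continuous on bounded sets in the $p$-variation metric. For vector fields in $C_b^\infty$, so is the map from the rough path to the flow and its first derivative, with the supremum norm in time and initial point.
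\item[(R3)] (Borell's inequality.) If $\PP(\mathcal A)\ge\frac12$, then with probability at least $1-e^{-R^2/2}$ the Brownian path lies within Cameron--Martin distance $R$ of $\mathcal A$.
\end{enumerate}

\begin{lemma}[Width of analyticity]\label{lem:strip}
Let the coefficients be analytic and periodic, and let $\delta>0$. There are $c,C>0$ such that for every $R\ge1$, with probability at least $1-e^{-R^2/2}$, all $v_{s,t}$ extend holomorphically to
\[
|\operatorname{Im}x|<c\exp\big(-(\Lambda+\delta)\sqrt T R\big)
\]
and are bounded there by $CR$.
\end{lemma}

\subsection{Truncation error}

\begin{lemma}[Upper bound of the truncation error]\label{lem:trunc}
For smooth periodic coefficients, $\Etr(N)=O(N^{-j})$ for every $j$. For analytic periodic coefficients and every $\Lambda'>\Lambda$,
\[
\Etr(N)\le C\exp\Big(-\frac{\log^2N}{4T\Lambda'^2}\Big).
\]
\end{lemma}

\begin{proof}
The first claim follows from the moment bounds for the flow. For the second, let $N$ be large and apply Lemma~\ref{lem:strip} with $R=(1-\delta)\log N/((\Lambda+\delta)\sqrt T)$. On its event the strip has width $cN^{\delta-1}$, so the Fourier tail in $H^{d+2}$ is at most $C\exp(-cN^\delta)$. By H\"older's inequality and the moment bounds, the complementary event contributes at most $C_\delta e^{-(1-\delta)R^2/2}$ to $\Etr(N)^2$. Now take $\delta$ small.
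\end{proof}

\subsection{Approximation error}

\begin{lemma}[Error of the chaos train]\label{lem:approx}
For smooth periodic coefficients and $\Delta N^4\le1$,
\[
\max_{k\le m}\|X_{t_k}-Y_k\|\le CN^{1+d/2}\big(\Etr(N)+\sqrt\Delta\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Choose the least $N$ with $CN^{1+d/2}\Etr(N)\le\eps/2$, and put $m=\lceil C'N^{d+4}\eps^{-2}\rceil$ with $C'$ large. Lemma~\ref{lem:approx} gives error at most $\eps$. By Lemma~\ref{lem:trunc}, $N=\eps^{-o(1)}$ in the smooth case, and $\log N\le(2\Lambda\sqrt T+o(1))\sqrt{\log(1/\eps)}$ in the analytic case. The rank is at most $(2N+1)^d+d$.
\end{proof}

\subsection{Lipschitz coefficients}

\begin{proposition}\label{prop:lip}
Let $X$ solve an autonomous It\^o equation in $\R^d$ with globally Lipschitz coefficients and deterministic initial value, and let $g:\R^d\to\R$ be Lipschitz. Then $g(X_T)$ is within $\eps$ of a time-ordered train of rank $O(\eps^{-2d})$ whose $O(\eps^{-2})$ cores are polynomials of degree $O(\eps^{-2})$.
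\end{proposition}

\begin{proof}
Let $\mathcal P$ be the orthogonal projection onto polynomials of degree at most $m$ in each of $G_1,\dots,G_m$. The Euler scheme shows that $g(X_T)$ is within $Cm^{-1/2}$ of a function of the $G_k$. Since $g(X_T)$ has a square integrable Malliavin derivative \cite[Section 2.2]{Nu}, its chaos components of order above $m$ have total norm at most $Cm^{-1/2}$. Hence $\|g(X_T)-\mathcal Pg(X_T)\|\le Cm^{-1/2}$.

Let $s$ be a grid point. As $X_s$ has bounded third moments, there is a function $\hat X_s$ of $X_s$ with at most $r$ values and $\|X_s-\hat X_s\|\le Cr^{-1/d}$ \cite[Section 6]{GL}. The variable $g(\Phi_{s,T}(\hat X_s))$ has rank at most $r$ across time $s$, and it is within $Cr^{-1/d}$ of $g(X_T)$ by mean-square Lipschitz dependence on the initial value. Applying $\mathcal P$ does not increase this rank.

If every unfolding of a tensor of order $m$ is within $\eta$ of rank $r$, the tensor is within $\sqrt m\,\eta$ of a train of rank $r$ \cite[Theorem 2.2]{Os}. Take $r=m^d$ and $m=\lceil C\eps^{-2}\rceil$.
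\end{proof}

The payoff $F$ in \eqref{eq:example} is of this form with $d=2$, the state being $(e^{-W_t},\int_0^te^{-W_s}\dd s)$.

\section{Lower bounds}\label{sec:lower}

\subsection{Time-ordered trains}

In this subsection the coefficients are analytic and periodic, and Assumption~\ref{ass:N} holds. The first lemma shows that strong stretching is as likely as Lemma~\ref{lem:strip} allows.

\begin{lemma}[Stretching]\label{lem:stretch}
We have $\Lambda>0$. For $t\in(0,T]$, $\delta>0$ and all large $\lambda$,
\[
\PP\big(\|D\Phi_{0,t}\|_\infty\ge\lambda\big)\ge\exp\Big(-\frac{(1+\delta)\log^2\lambda}{2\Lambda^2t}\Big).
\]
\end{lemma}

The second shows that a short piece of the flow spreads one function with gradient $\lambda$ over almost $\lambda^d$ dimensions.

\begin{lemma}[Spreading]\label{lem:spread}
Fix $\tau\in(0,T/3)$, $\delta\in(0,\frac1{10})$, an integer $K\ge2d/\delta$ and $C_1\ge1$. The following holds for all large $\lambda$. Let $f\in C^\infty(\T^d)$ be deterministic, with
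\begin{equation}\label{eq:f}
\|f\|_\infty\le C_1\log\lambda,\qquad\|\nabla f\|_\infty\ge\lambda/C_1,\qquad\|f\|_{H^{K+1}}\le\lambda^{C_1}.
\end{equation}
Let $s\in[\tau,2\tau]$ and $1\le i\le d$, and let $\mathcal W\subset L^2(\T^d)$ be a subspace with $\dim\mathcal W\le\lambda^{(1-\delta)(d-6\delta)}$. Then
\[
\E\dist\big(f\circ\Phi_{s,3\tau}+v^i_{s,3\tau},\,\mathcal W\big)^2\ge\lambda^{-2KC_1-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Part (ii) gives the upper bound. For the lower bound fix $\tau,\delta,K$ as in Lemma~\ref{lem:spread}. Let $Y$ be a time-ordered train of rank $r$ with $m\ge1/\eps$ and $\|X_T-Y\|\le\eps$. For small $\eps$ there is a grid point $s\in[\tau,2\tau]$. Write $Y=\sum_{a\le r}U_aU_a'$, where $U_a$ depends on the increments before $s$ and $U_a'$ on those after $s$.

Let $\bar X_s$ be the image of $X_s$ in $\T^d$, so that $X_T=X_s+v_{s,T}(\bar X_s)$. Let $\mathcal W$ be spanned by the $r+d$ functions $\E[U_a\mid\bar X_s=\cdot\,]$ and $\E[X^i_s\mid\bar X_s=\cdot\,]$. Condition $X_T-Y$ on $\bar X_s$ and the increments after $s$. Since the density of $\bar X_s$ is bounded below,
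\begin{equation}\label{eq:width}
\sum_{i=1}^d\E\dist(v^i_{s,T},\mathcal W)^2\le C\eps^2 .
\end{equation}

Put $\log\lambda=2(1-\delta)\Lambda\sqrt{(T-3\tau)\log(1/\eps)}$. Apply Lemma~\ref{lem:stretch} to $\Phi_{3\tau,T}$, and apply Lemma~\ref{lem:strip} with $R$ a large multiple of $\log\lambda$. Together with Cauchy's estimates they show that, for a suitable $C_1$, some component of $v_{3\tau,T}$ satisfies \eqref{eq:f} with probability at least
\[
\tfrac12\exp\Big(-\frac{(1+\delta)\log^2\lambda}{2\Lambda^2(T-3\tau)}\Big)\ge\tfrac12\eps^{2(1-\delta)} .
\]
Moreover $v_{s,T}=v_{3\tau,T}\circ\Phi_{s,3\tau}+v_{s,3\tau}$, and $v_{3\tau,T}$ is independent of $\Phi_{s,3\tau}$.

Suppose that $r+d\le\lambda^{(1-\delta)(d-6\delta)}$. Then Lemma~\ref{lem:spread} bounds the left side of \eqref{eq:width} below by $\frac12\eps^{2(1-\delta)}\lambda^{-2KC_1-1}$. As $\lambda=\eps^{-o(1)}$, this is impossible for small $\eps$. Hence $r(\eps)+d>\lambda^{(1-\delta)(d-6\delta)}$. Let $\eps\to0$ and then $\delta,\tau\to0$.
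\end{proof}

\subsection{Other arrangements of the variables}

From now on $n=1$ and $T=1$. For the equation in \eqref{eq:example}, the process $R=\tan(X/2)$ solves $\dd R=\dd t+R\circ\dd W$ with $R_0=-1$. Therefore
\begin{equation}\label{eq:explicit}
X_1=2\arctan\big(e^{W_1}Z(W)\big),\qquad F=Z(W)^+,\qquad Z(w)=\int_0^1e^{-w(t)}\dd t-1 .
\end{equation}
The payoff $F$ has a kink along $\{Z=0\}$, and $X_1$ nearly jumps there when $W_1$ is large. The rank across a splitting is forced by the curvature of this hypersurface.

Let $Jh(t)=\int_0^th$. For a bounded function $u$ define the symmetric operator $M(u)=J^*uJ$ on $L^2(0,1)$. Its operator and trace norms are at most $\|u\|_\infty$, and $M(e^{-w})$ is the Hessian of $Z$ at $w$. Let $\mathcal U$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish outside $(0,\frac12)$ and have integral zero.

\begin{definition}
Let $q\in\mathbb N$ and $b\ge1$. An orthogonal projection $P$ of $L^2(0,1)$ is \emph{$(q,b)$-coupled} if $s_{2q}(PM(u)P^\perp)\ge q^{-b}$ for some $u\in\mathcal U$.
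\end{definition}

\begin{proposition}[Coupling forces rank]\label{prop:rank}
For every $b\ge1$ there are $C_b$ and $q_b$ with the following property. Let $q\ge q_b$, let $P$ be $(q,b)$-coupled, and let $Y\in L^2(\Omega)$. If $\|X_1-Y\|\le\exp(-C_b\log^2q)$ or $\|F-Y\|\le q^{-C_b}$, then $\rank_PY\ge2^q$.
\end{proposition}

\begin{lemma}[Coupled splittings]\label{lem:cuts}
In each of the cases \textup{(a)--(c)} of Theorem~\ref{thm:other} there are $b$ and $q_0$ such that, for every $q\ge q_0$, some $(q,b)$-coupled projection $P_S$ has $\rank_{P_S}Y\le r$. The numbers $b,q_0$ are absolute in \textup{(a)} and \textup{(b)}, and depend only on $C_0,\beta$ in \textup{(c)}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Combine the two statements, with $q=\lfloor\exp\sqrt{C_b^{-1}\log(1/\eps)}\rfloor$ for $X_1$ and $q=\lfloor\eps^{-1/C_b}\rfloor$ for $F$.
\end{proof}

\begin{remark}
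We have not used the truncation estimate of \cite[Theorem 3.3]{HPS}, quoted in \cite{EM}, which asserts factorial decay in the chaos order. It cannot hold under its stated hypotheses. For $X$ in \eqref{eq:example}, the process $2X$ has It\^o coefficients $2+2\cos(x/2)+\frac12\sin x$ and $2\sin(x/2)$. Their derivatives of all orders have a common bound, as required there. The estimate would give error $\eps$ with $\exp(O(\log^2(1/\eps)))$ Hermite terms. Each term has canonical rank one, so this contradicts Theorem~\ref{thm:other}(a).
\end{remark}

\section{Conclusion}

Ordering the Gaussian variables in time makes the chaos expansion of an SDE in fixed dimension compressible. Polynomial size suffices for Lipschitz coefficients and subpolynomial size for smooth periodic ones. For non-degenerate analytic periodic equations, the Fourier construction attains the leading term of the logarithm of the optimal rank. In the two examples \eqref{eq:example}, no tree in Karhunen--Lo\`eve coordinates and no canonical representation in any orthonormal basis has polynomial rank.

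The formula for $\log r(\eps)$ is proportional to $d$, so the construction does not remove the dependence on the state dimension. We have not classified the equations for which Theorem~\ref{thm:other} holds, and all estimates are asymptotic.

\appendix
\section{Proofs of main results}\label{app}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Extend the coefficients holomorphically to a strip $|\operatorname{Im}x|<3\rho_0$. Cut them off outside $|\operatorname{Im}x|\le2\rho_0$ to obtain $C_b^\infty$ vector fields on $\mathbb C^d=\R^{2d}$. Fix $L$ so large that $\Gamma:=3e^{a(L)}\le e^{(\Lambda+\delta)L}$.

The flows of controls of length at most $L$ have uniformly bounded second derivatives. At real points their differentials are the complexifications of the real ones, and so have norm at most $e^{a(L)}$. Hence there is $\rho\in(0,\rho_0/\Gamma)$ such that the differentials have norm at most $2e^{a(L)}$ on $|\operatorname{Im}x|\le\rho$.

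Let $\mathcal A$ be an event of probability at least $\frac12$ on which the H\"older norm of $\mathbf W$ is bounded and the translation property in (R1) holds. By (R3), with probability at least $1-e^{-R^2/2}$ the path is $\omega+k$ with $\omega\in\mathcal A$ and
\[
\int_0^T|\dot k|\le\sqrt T\,\|\dot k\|_{L^2}\le\sqrt TR .
\]
Call a time interval a \emph{block} if it has length at most $\tau$ and $\int|\dot k|\le L$ over it. On a block, the $p$-variation of $\mathbf W(\omega)$ and the variation of the time coordinate tend to zero with $\tau$, uniformly. By (R2) we can therefore fix $\tau$, independently of $R$, so that the flow over any block has differential of norm at most $\Gamma$ on $|\operatorname{Im}x|\le\rho$ and displacement at most $C$.

Real points stay real. Thus, on this strip, the flow over a block multiplies $|\operatorname{Im}x|$ by at most $\Gamma$. The same holds at intermediate times, so the trajectories stay where the vector fields are holomorphic. The flow over the block is then holomorphic on the strip, as a uniform limit of holomorphic flows driven by smooth paths.

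Every interval $[s,t]$ is a union of $j\le\sqrt TR/L+T/\tau+1$ blocks. The composition of their flows is holomorphic on $|\operatorname{Im}x|<\rho\Gamma^{-j}$, with displacement at most $Cj\le C'R$. Finally $\Gamma^j\le C\exp((\Lambda+\delta)\sqrt TR)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
\textbf{Stability.} For $e\in\mathcal T_N$,
\[
2\langle e,\mathcal Le\rangle+\sum_i\|L_ie\|_0^2=\int_{\T^d}\mathcal L(e^2)=\int_{\T^d}e^2\,\mathcal L^*1\le C\|e\|_0^2 .
\]
Also $\|\mathcal Le\|_0\le CN^2\|e\|_0$ and $\Delta N^4\le1$. For a standard Gaussian vector $G$ it follows that
\begin{equation}\label{eq:stab}
\E\|A(G)e\|_0^2=\|e+\Delta Q_N\mathcal Le\|_0^2+\Delta\sum_i\|Q_NL_ie\|_0^2\le(1+C\Delta)\|e\|_0^2 .
\end{equation}

\textbf{Consistency.} Fix $k$ and a coordinate, and let $u_j$ be that coordinate of $\Phi_{t_j,t_k}$, $j\le k$. Then $u_{j-1}=u_j\circ\Phi_{t_{j-1},t_j}$, and $u_j$ depends only on the increments after $t_j$. Let $\E_j$ denote conditional expectation given those increments. It\^o's formula gives
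\[
u_{j-1}=u_j+\Delta\mathcal Lu_j+\sqrt\Delta\sum_iG_j^iL_iu_j+\varrho_j,
\]
where
\[
\varrho_j=\int_{t_{j-1}}^{t_j}\big((\mathcal Lu_j)\circ\Phi_{t_{j-1},s}-\mathcal Lu_j\big)\dd s+\sum_i\int_{t_{j-1}}^{t_j}\big((L_iu_j)\circ\Phi_{t_{j-1},s}-L_iu_j\big)\dd W_s^i .
\]
Since $\E\|\nabla u_j\|_{C^3}^2\le C$, we have $\E\|\varrho_j\|_0^2\le C\Delta^2$ and $\E\|\E_j\varrho_j\|_0^2\le C\Delta^4$.

\textbf{Error recursion.} Put $e_j=Q_Nu_j-A(G_{j+1})\cdots A(G_k)u_k$. Then $e_j\in\mathcal T_N$, $e_k=0$, and $e_{j-1}=A(G_j)e_j+f_j$ with
\[
f_j=Q_N\Big(\Delta\mathcal L+\sqrt\Delta\sum_iG^i_jL_i\Big)(I-Q_N)u_j+Q_N\varrho_j .
\]
With $\zeta=\Etr(N)+\sqrt\Delta$ we have $\E\|f_j\|_0^2\le C\Delta\zeta^2$ and $\E\|\E_jf_j\|_0^2\le C\Delta^2\zeta^2$. Since $\|A^{(i)}e\|_0\le C\sqrt\Delta N\|e\|_0$ for $i\ge1$,
\[
\E\langle A(G_j)e_j,f_j\rangle=\E\langle A^{(0)}e_j,\E_jf_j\rangle+\sum_{i\ge1}\E\langle G_j^iA^{(i)}e_j,f_j\rangle\le C\Delta N\zeta\,(\E\|e_j\|_0^2)^{1/2}.
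\]
Together with \eqref{eq:stab} this gives $\E\|e_{j-1}\|_0^2\le(1+C\Delta)\E\|e_j\|_0^2+C\Delta N^2\zeta^2$. Hence $\E\|e_0\|_0^2\le CN^2\zeta^2$.

The chosen coordinate of $X_{t_k}-Y_k$ equals $e_0(x_0)+((I-Q_N)u_0)(x_0)$. The first term is at most $CN^{d/2}\|e_0\|_0$ in modulus. The second has $L^2(\Omega)$ norm at most $C\Etr(N)$ by the Sobolev embedding.
\end{proof}

\subsection{Lower bound in time order}

We use three classical results.
\begin{enumerate}
\item[(L1)] (Chow's theorem.) If the brackets of smooth vector fields span every tangent space of a connected manifold, any two points are joined by a controlled trajectory. On a compact manifold the lengths of the controls can be taken bounded.
\item[(L2)] (Freidlin--Wentzell \cite[Chapter 5]{FW}.) Consider an SDE with $C_b^\infty$ coefficients on $[0,\tau]$, and fix $L,\eta>0$. For small $\tau$, uniformly over initial points in a compact set and controls of length at most $L$, the solution ends within $\eta$ of the endpoint of the driftless controlled trajectory with probability at least $\exp(-(L+1)^2/(2\tau))$. This is the small-noise lower bound after Brownian scaling.
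\item[(L3)] (H\"ormander's estimate \cite{Ho,Ko}.) Suppose that the brackets of $V_1,\dots,V_n$ span and that $\partial_tk=(V_0+\frac12\sum_iV_i^2)k$ on a space-time domain. On compact subsets, each $C^j$ norm of $k$ is at most a constant times $\sup|k|$. The constant is uniform over a compact smooth family of such vector fields, since the subelliptic estimate involves only finitely many derivatives of the fields and a lower bound in the bracket condition.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:stretch}]
The lift $V\mapsto(V(x),DV(x)z)$ preserves brackets. By Assumption~\ref{ass:N} and (L1), some control maps a non-zero tangent vector $(x,z)$ to $(x,2z)$. Repeating it shows that $\Lambda>0$.

By (L1) on the compact connected bundle of tangent lines, any two lines are joined by a control of length at most some $L_*$. Given $L$, \eqref{eq:Lambda} provides a line and a control of length at most $L$ that stretches it by at least $e^{\Lambda L-1}$. Steering to this line first, we see that every tangent vector is stretched by at least $e^{\Lambda L-C_*+1}$ by some control of length at most $L+L_*$. Here $C_*$ does not depend on $L$.

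Apply (L2) to the diffusion formed by the position, direction and logarithmic length of a tangent vector carried by the flow. For small $\tau$, from any starting point, the length grows during time $\tau$ by a factor of at least $e^{\Lambda L-C_*}$ with probability at least $\exp(-(L+L_*+1)^2/(2\tau))$.

Divide $[0,t]$ into $j=\lceil\log\lambda/(\Lambda L-C_*)\rceil$ equal intervals. For large $\lambda$ the Markov property gives
\[
\PP(\|D\Phi_{0,t}\|_\infty\ge\lambda)\ge\exp\Big(-\frac{j^2(L+L_*+1)^2}{2t}\Big).
\]
The claim follows if $L$ was chosen large in terms of $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Write $\psi=\Phi_{s,3\tau}$, and let $\Pi_\nu$ be the Fourier projection onto frequencies of modulus at least $\nu$.

\textbf{Step 1: a covariance estimate.} For $g\in C^\infty(\T^d)$ put $k_t(x,y)=\E[g(\Phi_{0,t}x)g(\Phi_{0,t}y)]$. We claim that
\begin{equation}\label{eq:CZ}
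|\partial_y^\alpha k_t(x,y)|\le C_\alpha\|g\|_0^2\,\dist(x,y)^{-|\alpha|},\qquad t\in[\tau,2\tau].
\end{equation}
The Cauchy--Schwarz inequality and the upper bound on the transition density give $|k_t|\le C\|g\|_0^2$ for $t\in[\tau/2,3\tau]$. The function $k$ solves the backward equation for the vector fields $(\mu(x),\mu(y))$ and $(\sigma_i(x),\sigma_i(y))$. Away from the diagonal, \eqref{eq:CZ} thus follows from (L3).

Near the diagonal put $y=x+\rho z$ with $\frac12<|z|<2$. In the variables $(x,z)$, the field $(V(x),V(y))$ becomes
\[
\big(V(x),\ \rho^{-1}(V(x+\rho z)-V(x))\big).
\]
This family extends smoothly to $\rho=0$, where it equals $(V(x),DV(x)z)$. By Assumption~\ref{ass:N}, (L3) applies uniformly for small $\rho\ge0$. Since $\partial_y=\rho^{-1}\partial_z$, \eqref{eq:CZ} follows.

\textbf{Step 2: choice of frequency.} Let $\nu\ge1$ maximise $\nu^K\|\Pi_\nu f\|_0$, and put $A=\|\Pi_\nu f\|_0$. A smooth dyadic decomposition and Bernstein's inequalities give, for all $N\ge1$,
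\[
\|\nabla f\|_\infty\le CN\|f\|_\infty+CN^{1+d/2-K}\nu^KA .
\]
Take $N=c\lambda/\log\lambda$ with $c$ small. By \eqref{eq:f}, $\nu^KA\ge\lambda^{K-d/2-o(1)}$. On the other hand $A\le C\log\lambda$ and $\nu^KA\le\nu^{-1}\|f\|_{H^{K+1}}$. For large $\lambda$ we conclude that
\begin{equation}\label{eq:nu}
\lambda^{1-\delta}\le\nu\le\lambda^{C_1},\qquad A\ge\nu^{-K}.
\end{equation}
Set $\nu_1=\nu^{1-\delta/K}$, $\nu_2=\nu^{1-2\delta/K}$ and $g=\Pi_{\nu_2}f$. By maximality, $\|g\|_0\le\nu^{2\delta}A$. Define
\[
\Xi=\Pi_{\nu_1}(f\circ\psi+v^i_{s,3\tau}).
\]

\textbf{Step 3: the size of $\Xi$.} Composition with $\psi^{\pm1}$ is bounded on $H^j$, with a norm $C_j(\psi)$ that has bounded moments of all orders. If $\varphi$ has frequencies below $\nu'\ge1$, it follows that
\begin{equation}\label{eq:leak}
\|\Pi_{\nu''}(\varphi\circ\psi^{\pm1})\|_0\le C\,C_j(\psi)(\nu'/\nu'')^j\|\varphi\|_0 .
\end{equation}
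Write $f=(f\circ\psi)\circ\psi^{-1}$, split $f\circ\psi$ at frequency $\nu_1$, and apply $\Pi_\nu$. On an event of probability at least $\frac12$, on which $C_0(\psi)$ and $C_j(\psi)$ are bounded, we obtain
\[
A\le C\|\Pi_{\nu_1}(f\circ\psi)\|_0+C\nu^{-j\delta/K}\log\lambda .
\]
For a large fixed $j$ the last term is $o(A)$ by \eqref{eq:nu}. The moment bounds for the flow give $\E\|\Pi_{\nu_1}v_{s,3\tau}\|_0^2=o(A^2)$. Applying \eqref{eq:leak} also to $\varphi=f-g$, we get
\begin{equation}\label{eq:Xi}
\E\|\Xi\|_0^2\ge cA^2,\qquad\E\|\Xi-\Pi_{\nu_1}(g\circ\psi)\|_0^2=o(A^2).
\end{equation}

\textbf{Step 4: no direction carries much of $\Xi$.} Let $\mathcal C$ be the integral operator with kernel $k_{3\tau-s}$ from Step 1. Split the kernel by a smooth cutoff at $\dist(x,y)\approx1/\nu_2$. By Schur's test, the part near the diagonal has norm at most $C\nu_2^{-d}\|g\|_0^2$. By \eqref{eq:CZ}, the $y$-derivatives of order $j$ of the other part are at most $C_j\nu_2^j\|g\|_0^2$. Its composition with $\Pi_{\nu_1}$ therefore has norm at most $C_j(\nu_2/\nu_1)^j\|g\|_0^2$. Taking $j$ large and using $K\ge2d$, we find for every unit vector $\varphi\in L^2(\T^d)$ that
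\[
\E\langle\Pi_{\nu_1}(g\circ\psi),\varphi\rangle^2\le\|\mathcal C\Pi_{\nu_1}\|_{\mathrm{op}}\le C\nu_2^{-d}\|g\|_0^2\le C\nu^{-d+5\delta}A^2 .
\]

By \eqref{eq:nu}, $\dim\mathcal W\le\nu^{d-6\delta}$. Sum the last bound over an orthonormal basis of $\Pi_{\nu_1}\mathcal W$ and use \eqref{eq:Xi}. The projection of $\Xi$ onto this space has mean square $o(A^2)$. Hence
\[
\E\dist(\Xi,\Pi_{\nu_1}\mathcal W)^2\ge\tfrac c2A^2\ge\lambda^{-2KC_1-1}
\]
for large $\lambda$. The lemma follows because $\Pi_{\nu_1}$ does not increase distances.
\end{proof}

\subsection{Lower bounds in other arrangements}

We repeatedly use the inequality $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $u\in\mathcal U$ satisfy $s_{2q}(PM(u)P^\perp)\ge q^{-b}$. Set
\[
\eta=q^{-3b-3},\qquad\gamma=\eta^{4/3},\qquad\kappa=\gamma^2,\qquad\theta=\frac4{\gamma\kappa^2}=4\kappa^{-5/2},
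\]
so that $\eta q^{-b}=q\gamma$. Put $L=3\log(1/\kappa)$ when the target is $X_1$, and $L=0$ when it is $F$. All estimates below are for $q\to\infty$ and are uniform in $P$ and $u$.

Realise the Brownian motion as $W=W^0+\kappa B$, where $B$ is a standard Brownian motion and $W^0$ is an independent one with variance parameter $1-\kappa^2$. Let $\mathcal G$ be the set of continuous paths $w$ with
\begin{gather*}
w\ge-11\text{ on }[0,1],\qquad w\le11\text{ on }[0,\tfrac12],\qquad w(1)\ge L-11,\\
|Z(w)|\le\kappa,\qquad s_q(PM(e^{-w})P^\perp)\ge\gamma .
\end{gather*}

\textbf{Step 1: the probability of $\mathcal G$.} Let $\mathcal A$ be the set of paths with $w(0)=0$ and $|w(t)-w(s)|\le|t-s|^{1/3}$. Then $\PP(W^0\in\mathcal A)\ge\PP(W\in\mathcal A)>0$. For $w\in\mathcal A$ put
\[
w_1(t)=w(t)+2L(t-\tfrac12)^++\tau t .
\]
The value $Z(w_1)$ is positive at $\tau=-8$ and negative at $\tau=8$. For $|\tau|\le9$ its derivative in $\tau$ lies in $[-C,-c]$. Choose $\tau\in\kappa^2\mathbb Z\cap[-9,9]$ with $|Z(w_1)|\le\kappa$. Next put
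\[
w_2(t)=w_1(t)-u(t)\int_{t-\eta}^t\exp\big(\min\{w_1(s),10\}\big)\dd s+\tau't,
\]
where $w_1(s)=0$ for $s<0$.

On $[0,\frac12]$ the path $w_1$ is bounded by $10$ and has bounded $\frac13$-H\"older norm. For $\tau'=0$ we therefore have
\begin{equation}\label{eq:diff}
\|e^{-w_2}-e^{-w_1}-\eta u\|_\infty\le C\eta^{4/3}=C\gamma .
\end{equation}
Since $\int u=0$, this gives $|Z(w_2)|\le C\gamma$. We can thus choose $\tau'\in\kappa^2\mathbb Z$ with $|\tau'|\le C\gamma$ and $|Z(w_2)|\le\kappa$, and \eqref{eq:diff} persists with a larger constant. It follows that
\[
s_q(PM(e^{-w_1})P^\perp)+s_q(PM(e^{-w_2})P^\perp)\ge\eta q^{-b}-C\gamma\ge2\gamma .
\]
Hence $w_1\in\mathcal G$ or $w_2\in\mathcal G$.

For fixed $(\tau,\tau')$, the formulas for $w_1$ and $w_2$ define non-anticipating shifts of all continuous paths, with Cameron--Martin norm at most $C(1+L)$. Girsanov's theorem and the Cauchy--Schwarz inequality give
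\[
\PP(W^0_i\in\mathcal G)\le e^{C(1+L)^2}\,\PP(W^0\in\mathcal G)^{1/2},\qquad i=1,2.
\]
There are at most $C\kappa^{-4}$ pairs $(\tau,\tau')$. Summing over them yields
\begin{equation}\label{eq:PG}
\PP(W^0\in\mathcal G)\ge c\,\kappa^8e^{-CL^2}.
\end{equation}

\textbf{Step 2: a test functional that is small on low ranks.} Fix a non-zero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$, and let $\Theta(y)=\int\chi(\zeta)e^{\mathrm i\zeta y}\dd\zeta$. This is a Schwartz function. Let
\[
Q=Z(W^0)+\int_0^1e^{-W^0_t}\big(-\kappa B_t+\tfrac12\kappa^2B_t^2\big)\dd t
\]
be the second-order Taylor polynomial of $Z(W)$ in $\kappa$. Define
\[
\mathcal S(Y)=\E\big[1_{\mathcal G}(W^0)\,\Theta(\theta Q)\,Y(W)\big].
\]
Clearly $|\mathcal S(Y)|\le C\|Y\|$.

Fix $W^0=w\in\mathcal G$. Split $B=B'+B''$ into the independent parts given by $P$ and $P^\perp$. Then $Q$ is the sum of a function of $B'$, a function of $B''$ and
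\[
\kappa^2\int_0^1e^{-w}B'B''\dd t=\kappa^2\sum_as_a\,g_a'g_a'' .
\]
Here $s_a$ are the singular values of $PM(e^{-w})P^\perp$, and $g'_a$, $g''_a$ are independent standard Gaussian coordinates of $B'$ and $B''$.

By Plancherel's theorem, the integral operator with kernel $e^{\mathrm i\omega xy}$ on $L^2$ of the standard Gaussian measure has norm at most $\min\{1,|\omega|^{-1/2}\}$. For $\zeta\ge1$ and $a\le q$ we have $\zeta\theta\kappa^2s_a\ge4$. Taking tensor products, the kernel $e^{\mathrm i\zeta\theta Q}$ in the variables $(B',B'')$ has operator norm at most $2^{-q}$.

Let $UU'$ be a product across $P$. Given $W^0$, the factor $U$ depends only on $B'$ and the factor $U'$ only on $B''$. Integrating over $\zeta$ and $W^0$ gives $|\mathcal S(UU')|\le C2^{-q}\|U\|\|U'\|$. The singular value decomposition of $Y$ now yields
\begin{equation}\label{eq:disc}
|\mathcal S(Y)|\le C\,2^{-q}\,(\rank_PY)^{1/2}\,\|Y\| .
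\end{equation}

\textbf{Step 3: the functional is not small on the targets.} Again fix $W^0=w\in\mathcal G$. The standard deviation $\varsigma$ of $\int e^{-w}B\dd t$ lies in $[c,C]$. Put $g=-\varsigma^{-1}\int e^{-w}B\dd t$. Write $B=g\varphi+\tilde B$, where $\varphi$ is deterministic, $\|\varphi\|_\infty\le1$, and $\tilde B$ is independent of $g$.

Outside an event of probability at most $C\exp(-c\kappa^{-1/5})$, both $|g|$ and $\|\tilde B\|_\infty$ are at most $\kappa^{-1/10}$. The exceptional event contributes less than any power of $\kappa$ below, because $X_1$ and $F$ have bounded conditional second moments. On its complement,
\[
Q=Z(w)+\kappa\varsigma g+o(\kappa),\qquad\partial_gQ=\kappa\varsigma(1+o(1)),\qquad|Z(W)-Q|\le C\kappa^{27/10}=o(1/\theta).
\]

For fixed $\tilde B$, change the variable of integration from $g$ to $y=\theta Q$. For bounded $y$ we have $g=-Z(w)/(\kappa\varsigma)+o(1)$. By \eqref{eq:explicit}, $\theta F=y^++o(1)$. When $L=3\log(1/\kappa)$ we have $e^{W_1}/\theta\to\infty$, so $X_1\to\pi\sgn y$ uniformly away from $y=0$. Let $\phi$ be the standard Gaussian density. Dominated convergence gives, uniformly in $w\in\mathcal G$,
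\begin{align*}
\theta\kappa\varsigma\;\E[\Theta(\theta Q)X_1\mid W^0=w]&=\pi\,\phi\Big(\frac{Z(w)}{\kappa\varsigma}\Big)\int\Theta(y)\sgn y\dd y+o(1),\\
\theta^2\kappa\varsigma\;\E[\Theta(\theta Q)F\mid W^0=w]&=\phi\Big(\frac{Z(w)}{\kappa\varsigma}\Big)\int\Theta(y)y^+\dd y+o(1).
\end{align*}
The two integrals equal $2\mathrm i\int\chi(\zeta)\zeta^{-1}\dd\zeta$ and $-\int\chi(\zeta)\zeta^{-2}\dd\zeta$, so neither vanishes. The factor $\phi$ is bounded below because $|Z(w)|\le\kappa$. With \eqref{eq:PG} and the respective values of $L$, we obtain
\[
|\mathcal S(X_1)|\ge\exp(-C\log^2q),\qquad|\mathcal S(F)|\ge q^{-C},
\]
where $C$ depends only on $b$.

If $C_b$ is large, either hypothesis on $Y$ therefore implies $|\mathcal S(Y)|\ge\frac12\exp(-C\log^2q)$ and $\|Y\|\le C$. By \eqref{eq:disc}, $\rank_PY\ge c\,4^q\exp(-2C\log^2q)\ge2^q$ for large $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
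Let $I=(\frac18,\frac14)$, and fix $\chi\in C_c^\infty(0,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. For $j\in\mathbb N$, rescaling one bump function gives $\varphi_1,\dots,\varphi_j\in C_c^\infty(I)$ with disjoint supports, $\|\varphi_a\|_{L^2}=1$ and $\|\varphi_a^{(l)}\|_{L^2}\le C_lj^l$.

\medskip
\textbf{Case (a).} We must find one coupled set $S$ in an arbitrary basis. A single operator $M(u)$ might be diagonal in that basis, so we use a commutator.

Fix $u_1,u_2\in\mathcal U$ and $c_0>0$ with $u_1(t)=c_0$ and $u_2(t)=c_0t$ on $I$. The operator
\[
D=M(u_1)M(u_2)-M(u_2)M(u_1)=J^*\big(u_1JJ^*u_2-u_2JJ^*u_1\big)J
\]
is antisymmetric and has trace norm at most one. For $\varphi\in C_c^\infty(I)$ we have $JJ^*\varphi''=-\varphi$ and $t\varphi'''=(t\varphi'-2\varphi)''$. Hence $D\varphi^{(4)}=2c_0^2J^*\varphi$, and
\[
\langle D\varphi_a^{(4)},\varphi_{a'}'\rangle=2c_0^2\,\delta_{aa'} .
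\]
This shows that $s_j(D)\ge cj^{-5}$ for all $j$.

Identify $D$ with the bivector $\omega=\sum_{i<l}\langle De_l,e_i\rangle\,e_i\wedge e_l$. Let $\omega_S$ consist of the terms with exactly one index in $S$. Choose $S$ by including each index independently with probability $\frac12$. A non-zero monomial in $\omega^{\wedge j}$ involves $j$ disjoint pairs of indices, so
\[
\E\,\omega_S^{\wedge j}=2^{-j}\omega^{\wedge j}.
\]
Thus some $S$ satisfies $|\omega_S^{\wedge j}|\ge2^{-j}|\omega^{\wedge j}|$.

For a bivector in canonical form $\sum_at_a\,f_{2a-1}\wedge f_{2a}$, with orthonormal $f_a$, the squared norm of the $j$-th power is $(j!)^2\sum_{a_1<\dots<a_j}t_{a_1}^2\cdots t_{a_j}^2$. The canonical coefficients of $\omega$ are $s_{2a}(D)$. Those of $\omega_S$ are $t_a=s_a(P_SDP_S^\perp)$, and $\sum_at_a\le1$. With $j=16q$ we obtain
\[
4^{-j}s_{2j}(D)^{2j}\le\sum_{a_1<\dots<a_j}t_{a_1}^2\cdots t_{a_j}^2\le t_1\cdots t_j\le t_{8q}^{\,j/2}.
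\]
Therefore $s_{8q}(P_SDP_S^\perp)\ge cq^{-20}$.

Insert $P_S+P_S^\perp$ between the two factors of each product in $D$. This writes $P_SDP_S^\perp$ as a sum of four operators, each the product of a contraction and one of the operators $P_SM(u_i)P_S^\perp$. Hence $s_{2q}(P_SM(u_i)P_S^\perp)\ge cq^{-20}/4$ for $i=1$ or $i=2$. We can take $b=21$.

\medskip
\textbf{Case (b).} Here $E_j(t)=\sqrt2\sin(\omega_jt)/\omega_j$ with $\omega_j=(j-\frac12)\pi$. Put $k=q^4$ and $\mathcal I=\{k+1,\dots,2k\}$, and append any missing variables of $\mathcal I$ to the network. Descend from the root, always into the child that contains more elements of $\mathcal I$. This leads to a node $S$ with $k/3\le|S\cap\mathcal I|\le2k/3$. In a train, some initial segment has this property.

There are at least $2k^2/9$ pairs $(j,l)\in\mathcal I^2$ with $j\in S$ and $l\notin S$. At most $k^2/10$ of them have $|j-l|<k/20$. Hence some integer $h$ with $k/20\le|h|\le k$ is the difference $j-l$ for at least $k/20$ pairs. At least $k/400$ of the corresponding $j$ lie in one interval of length $k/20$. For large $q$ we can select $j_1,\dots,j_{2q}$ among them with mutual distances at least $q^2$. Put $l_a=j_a-h\notin S$ and
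\[
u(t)=\frac{(\chi(t)\sin\pi ht)'}{\pi h}=\chi(t)\cos\pi ht+O(1/k).
\]

Expand the product of the three trigonometric factors in $\int uE_{j_a}E_{l_{a'}}$. Every frequency other than $\pm\pi(j_a-j_{a'})$ has modulus at least $ck$. Integration by parts gives
\[
\omega_{j_a}\omega_{l_{a'}}\langle M(u)e_{j_a},e_{l_{a'}}\rangle
=\frac12\int\chi(t)\cos\big(\pi(j_a-j_{a'})t\big)\dd t+O(1/k)
=\frac{\delta_{aa'}}2\int\chi+O(q^{-2}).
\]
The error matrix has norm $O(1/q)$, so $s_{2q}(P_SM(u)P_S^\perp)\ge ck^{-2}$. Since $u/(Ck)\in\mathcal U$, we can take $b=13$.

\medskip
\textbf{Case (c).} We may assume $\beta\le1$. Put $k=\lceil q^{3/\beta}\rceil$ and $P=P_{\{1,\dots,k\}}$. Let $g(t)=\chi(t)\sin\pi ht$ with an integer $h\in(k^4,2k^4]$, and let $u=g'$. Integration by parts gives $M(u)=-gJ-J^*g$. Hence
\begin{equation}\label{eq:c}
P^\perp M(u)P=-gJ+gJP^\perp+PgJP-P^\perp J^*gP .
\end{equation}

Take $2q$ bumps $\varphi_a$. The functions $gJ\varphi_a'=\varphi_a\sin\pi ht$ are orthogonal and, for large $q$, have norm at least $\frac12$. So $s_{2q}(gJ)\ge c/q$. By the assumption on the basis, the second term of \eqref{eq:c} has norm at most $(C_0k^{-\beta})^{1/2}=O(q^{-3/2})$.

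The squared Hilbert--Schmidt norms of the last two terms sum to at most
\[
\sum_{i,j\le k}\Big(\int_0^1\chi e_iE_j\sin\pi ht\dd t\Big)^2+\sum_{j\le k}\int_0^1\Big(\int_s^1\chi e_j\sin\pi ht\dd t\Big)^2\dd s .
\]
By Bessel's inequality and $|E_j|\le1$, the average of this expression over the $k^4$ values of $h$ is at most $k^{-2}$. For some $h$, both terms thus have norm at most $1/k$. Then $s_{2q}(PM(u)P^\perp)\ge c/(2q)$ for large $q$. Finally $u/(Ck^8)\in\mathcal U$, so we can take $b=2+24/\beta$.
\end{proof}

\end{document}
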